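\documentclass[12pt,journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Regret Analysis for Multi-Agent Bandits\\ over Heterogeneous Action Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed Multi-Armed Bandit (MAB) systems, a learner may have to instruct its agents over links that lose messages without notice. Hanna, Karakas, Yang and Fragouli bounded the regret of their algorithm BatchSP2 in this setting, allowing each link its own erasure probability. Their proof traces every played action back to the batch that requested it, and relies on a symmetry argument conditioned on two good events. We give a simpler proof for the same algorithm. It starts from a telescoping identity, valid for every policy, that charges the regret to the actions requested instead of the actions played. One inequality then bounds the cost of every batch, and no regret is ever conditioned on a good event. We also remove a restriction on the number of agents made in the original proof, and correct the statement for essentially perfect channels.
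\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Bandit algorithms can be used to steer remote agents, such as small robots, whose rewards are measured by external sensors. If the link to an agent is lossy and carries no acknowledgments, the agent keeps playing the last action it heard, and the learner cannot tell which action produced a reward. Hanna, Karakas, Yang and Fragouli \cite{hkyf} studied this problem for $M$ agents with unequal links over $T$ rounds. Their algorithm, BatchSP2, combines successive elimination, repetition of requests, and a schedule that favors good links. Their main result, \cite[Theorem~1]{hkyf}, is a gap-dependent bound on its regret.

Much of the work in that proof comes from counting the actions that agents \emph{play}. A play may be caused by a request from an earlier batch. The proof therefore attributes plays to batches, bounds the overflow between batches on a good event, and shows by exchanging actions in the schedule that the resulting counts have equal conditional means. The conditioning is then carried through the whole regret computation.

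We avoid these steps by counting the actions that the learner \emph{requests}. Over a link with erasure probability $\epsilon$, a request arrives with probability $1-\epsilon$, and is then played for $1/(1-\epsilon)$ rounds on average. The two factors cancel. Requests are much easier to count, since each one belongs to a single batch and is, by construction, a uniformly random active action. Our contributions are the following:
\begin{itemize}
\item We show that, for every policy, the regret exceeds the regret of the requests by at most $\epsilon/(1-\epsilon)$ per agent. This gives a short proof of both regret bounds of \cite{hkyf}, with Hoeffding's inequality as the only outside result.
\item We settle two boundary cases. The proof in \cite{hkyf} uses $M\le T$, and we show that this is unnecessary. The bound printed there can fail when requests are not repeated at all; we give a counterexample and a form of the bound that always holds.
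\end{itemize}

\paragraph{Related Work}
The closest work is \cite{hkyf}, which is the source of the model, the algorithm and the bounds. We know of no other proof of these bounds. Two of our ingredients are not new, and are proved again here for completeness. The count behind our Lemma~\ref{lem:length} is that of \cite[Lemma~1]{hkyf}, with rounding taken into account. The confidence argument behind our Lemma~\ref{lem:survival} is the standard one for successive elimination \cite{emm,ao}, also used in \cite{hkyf}. The simplification comes from Lemma~\ref{lem:requests} and from stating Lemma~\ref{lem:survival} as an unconditional inequality.

The single-agent problem is treated in \cite{single}. That paper also compares plays with requests, but for particular repeating policies, on a good event, and up to a constant factor. Later work considers acknowledgments \cite{feedback} and best-arm identification over general channels \cite{actuation}, in both cases for one agent. The scheduling task inside BatchSP2 is an instance of scheduling splittable jobs with setup times \cite{correa}; we need no result from that literature.

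\paragraph{Paper Organization}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:analysis} states the results and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the complete proofs for $M\le T$, the range treated in \cite{hkyf}. Appendix~\ref{app:large} extends them beyond that range.

\section{PROBLEM FORMULATION}
\label{sec:model}

\subsection{Multi-Armed Bandits}
There are $K\ge2$ actions and $T\ge2$ rounds. Action $a$ has an unknown reward distribution on $[0,1]$ with mean $\mu_a$. We fix an optimal action $a^\star$, not necessarily unique, and write $\Delta_a=\mu_{a^\star}-\mu_a\in[0,1]$ for the gap of $a$. Logarithms are natural unless a base is shown.

\subsection{Multiple Agents and Action Erasures}
A \emph{slot} is a pair $(m,t)$ of an agent $m\in[M]$ and a round $t$. In this slot the learner sends a request $a_t^{(m)}$, which is erased with probability $\epsilon_m\in[0,1)$. The agent plays $\tilde a_t^{(m)}=a_t^{(m)}$ if the request arrives, and $\tilde a_t^{(m)}=\tilde a_{t-1}^{(m)}$ otherwise, where $\tilde a_0^{(m)}$ is uniform on $[K]$. The learner sees the reward of the played action but does not see the erasures. We may regard a reward as drawn in advance for every slot and every action. These rewards, the erasures, the initial actions and the learner's random choices are all independent.

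{\bf Objective.} The quantity to be bounded is the expected regret
\[
R_T=\sum_{m=1}^M\sum_{t=1}^T\E\big[\Delta_{\tilde a_t^{(m)}}\big].
\]

\section{THE ALGORITHM}
\label{sec:alg}

BatchSP2 \cite{hkyf} gives agent $m$ the repetition number $\alpha_m=\lceil 4\log T/\log(1/\epsilon_m)\rceil-1$, read as $0$ when $\epsilon_m=0$. Agents are numbered so that $\alpha_1\le\dots\le\alpha_M$. Since $\log(1/\epsilon)\le(1-\epsilon)/\epsilon$, we have
\begin{equation}\label{eq:alpha}
\epsilon_m^{\alpha_m+1}\le T^{-4}
\qquad\text{and}\qquad
\frac{\epsilon_m}{1-\epsilon_m}\le\alpha_m+1 .
\end{equation}
Both inequalities remain true if $\alpha_m$ is computed from an upper bound on $\epsilon_m$. We write
\[
L=\log(KMT)>1,\quad
u_i=\sqrt{\frac{L}{2\cdot4^i}},\quad
B=\sum_{m=1}^M(\alpha_m+1),\quad
H(x)=\frac{M}{\sum_{m=1}^M 1/(\alpha_m+x)} .
\]
Thus $H(x)$ is the harmonic mean of the numbers $\alpha_m+x$. It is increasing, and $H(x)\ge x$.

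A \emph{run of size $p$} of action $a$ at agent $m$ consists of $\alpha_m+p$ consecutive requests for $a$. Its last $p$ slots are called \emph{effective}. In an effective slot the agent plays $a$, unless the latest $\alpha_m+1$ requests were all erased. Algorithms~\ref{alg:main} and~\ref{alg:schedule} restate BatchSP2 in these terms.

\begin{algorithm}[ht]
\caption{BatchSP2 \cite{hkyf}, stopped after round $T$}\label{alg:main}
\begin{algorithmic}[1]
\State $\A_1\gets[K]$
\For{$i=1,2,\dots$}
\State Send the $M\times T^{(i)}$ array of requests given by Schedule$(\A_i,i)$.
\State For $a\in\A_i$, let $\hat\mu_a^{(i)}$ be the average reward in the $4^i$ effective slots of $a$.
\State $\A_{i+1}\gets\{a\in\A_i:\ \max_{b\in\A_i}\hat\mu_b^{(i)}-\hat\mu_a^{(i)}\le4u_i\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Schedule$(\A_i,i)$ \cite{hkyf}}\label{alg:schedule}
\begin{algorithmic}[1]
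\State Put $\A_i$ in uniformly random order, and set $\tau=|\A_i|H(4^i)/M$.
\State \emph{First stage ($\lfloor\tau\rfloor$ rounds).} For $m=1,\dots,M$, give agent $m$ the next $\lfloor\tau/(\alpha_m+4^i)\rfloor$ actions, each as one run of size $4^i$.
\State \emph{Second stage.} If $r>0$ actions remain, split the $4^i$ pulls of each into $q=\max(1,\lfloor M/(2r)\rfloor)$ runs whose sizes differ by at most one. Deal these runs in turn to agents $1,\dots,\lfloor M/2\rfloor$. The stage ends when these agents finish. Meanwhile the other agents copy their assignments, using their own repetition numbers.
\State Fill every unused slot with a uniformly random action of $\A_i$.
\end{algorithmic}
\end{algorithm}

We have made explicit the rounding and the distribution of the filler actions. The copies in the second stage do not count as effective, so each estimate averages exactly $4^i$ rewards.

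{\bf Observation.} The length $T^{(i)}$ and the positions of the runs depend only on $i$ and $|\A_i|$. The random order merely labels the runs. Hence, given the history before batch $i$, \emph{every request of the batch is uniform on $\A_i$}.

A batch is \emph{completed} if it ends by round $T$. If batch $i$ does not start by round $T$, we set $\A_i=\emptyset$. Batch $i$ occupies at least one round and at least $4^i$ slots, so every batch that starts satisfies
\begin{equation}\label{eq:batches}
i\le T,\qquad 4^i\le4MT,\qquad i\le I:=1+\lfloor\log_4(MT)\rfloor\le3\log(MT).
\end{equation}

\section{REGRET ANALYSIS}
\label{sec:analysis}

We state three lemmas, one each for the channel, the schedule and the elimination rule. None of them uses the others. Together they give the gap-dependent bound of Theorem~\ref{thm:main} and the gap-independent bound of Theorem~\ref{thm:free}.

\begin{lemma}\label{lem:requests}
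For every policy,
\[
R_T\le\sum_{m=1}^M\sum_{t=1}^T\E\big[\Delta_{a_t^{(m)}}\big]+\sum_{m=1}^M\frac{\epsilon_m}{1-\epsilon_m}.
\]
\end{lemma}

\begin{lemma}\label{lem:length}
The schedule of batch $i$ has $MT^{(i)}\le 9|\A_i|H(4^i)+4B$ slots.
\end{lemma}

\begin{lemma}\label{lem:survival}
If $M\le T$, then $4^i\Delta_a^2\,\Prob[a\in\A_i]\le128L$ for every $a$ and $i$.
\end{lemma}

\noindent\textit{Proof Sketch.}
Lemma~\ref{lem:requests} is the sum of a one-step recursion for the expected gap of the played action. Lemma~\ref{lem:length} holds because the second stage gives at most two runs to each agent in the better half. Lemma~\ref{lem:survival} holds because an action with $4^i\Delta_a^2>128L$ reaches batch $i$ with probability at most $2/(MT)$. See Appendix~\ref{app:proofs} for the full proofs.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for any number of agents and any erasure probabilities, BatchSP2 satisfies
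\[
R_T\le c\left(\sum_{a:\Delta_a>0}\frac{M\log(MT)}{\sum_{m=1}^M1/\big(\alpha_m+\frac{\log(KMT)}{\Delta_a}\big)}+\sum_{m=1}^M(\alpha_m+1)\log(MT)\right).
\]
\end{theorem}

\noindent\textit{Proof Sketch.}
By Lemma~\ref{lem:requests} we only pay for requests. By Lemma~\ref{lem:length} and the Observation, the requests of batch $i$ cost at most $4B+9\sum_a\Prob[a\in\A_i]\Delta_aH(4^i)$. Lemma~\ref{lem:survival} bounds each summand by $128H(L/\Delta_a)$, which does not depend on $i$. It remains to multiply by the number of batches. The full proof is in Appendix~\ref{app:main}, and the case $M>T$ is in Appendix~\ref{app:large}.

In our notation, the bound printed in \cite[Theorem~1]{hkyf} is a constant times
\begin{equation}\label{eq:printed}
\sum_{a:\Delta_a>0}\Big(\frac{L}{\Delta_a}+H(L/\Delta_a)\log(MT)\Big)+\sum_{m=1}^M\alpha_m\log(MT)+\log(MT).
\end{equation}
Theorem~\ref{thm:main} implies it whenever the repetition numbers are positive, that is, whenever $\epsilon_m>T^{-4}$ for all $m$, because then $\alpha_m+1\le2\alpha_m$.

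If $\alpha_m=0$ is allowed, the bound (\ref{eq:printed}) needs a correction. Take two actions with means $1$ and $0$, $M=T$ and $\epsilon_m=T^{-5}$, so that every $\alpha_m$ is $0$. The first round alone has expected regret $T/2$, whereas (\ref{eq:printed}) is $O(\log^2T)$. The cause is that \cite{hkyf} treats the $q$ runs of the second stage as exactly equal, even when each would last a fraction of a round. When they are exactly equal and $M\le T$, our proof also gives (\ref{eq:printed}) with no condition on the $\alpha_m$. Indeed, Lemma~\ref{lem:length} then holds with $\sum_m\alpha_m$ in place of $B$, as its proof needs no ceiling. Moreover, the last sum in Lemma~\ref{lem:requests} is at most $2\sum_m\alpha_m+1$, as an agent with $\alpha_m=0$ contributes at most $2T^{-4}$.

The same argument gives \cite[Theorem~2]{hkyf}, again with $\alpha_m+1$ in the last term.

\begin{theorem}\label{thm:free}
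Let $\Delta_\star>0$ solve $MT\Delta_\star=K\log(MT)H(L/\Delta_\star)$. For an absolute constant $c$, BatchSP2 satisfies
\[
R_T\le c\left(M\sqrt{\frac{KT\log(MT)}{\sum_{m=1}^M1/(\alpha_m\Delta_\star+\log(KMT))}}+\sum_{m=1}^M(\alpha_m+1)\log(MT)\right).
\]
\end{theorem}

\noindent\textit{Proof Sketch.}
Requests with gap at most $\Delta_\star$ cost at most $MT\Delta_\star$, and the others are counted as in Theorem~\ref{thm:main}. The full proof is in Appendix~\ref{app:free}.

\section{CONCLUSION}
\label{sec:conclusion}

Erasures change both what the agents play and what the learner observes. For every policy, the first effect costs only an additive term that does not grow with the horizon. Once it is set aside, the analysis of BatchSP2 reduces to the length of a batch and the probability that an action reaches it. Since Lemma~\ref{lem:requests} assumes nothing about the policy, it is also available for other algorithms over erasure channels.

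\appendices

\section{MISSING PROOFS}
\label{app:proofs}

We use Hoeffding's inequality \cite{hoeffding}: if $Y$ is a sum of independent variables $Y_j\in[0,b_j]$, then $\Prob[|Y-\E Y|>s]\le2\exp(-2s^2/\sum_jb_j^2)$. In particular, an average of $4^i$ independent rewards is farther than $zu_i$ from its mean with probability at most $2e^{-z^2L}$.

\subsection{Proof of Lemma~\ref{lem:requests}}
Fix an agent with erasure probability $\epsilon$. Let $x_t$ and $y_t$ be the expected gaps of its played and requested actions in round $t$. The erasure in round $t$ is independent of the current request and of the previous play, so $x_t=(1-\epsilon)y_t+\epsilon x_{t-1}$. Equivalently,
\[
x_t-y_t=\frac{\epsilon}{1-\epsilon}\,(x_{t-1}-x_t).
\]
Sum over $t$, use $x_0-x_T\le1$, and sum over the agents. \done

\subsection{Proof of Lemma~\ref{lem:length}}
Write $k=|\A_i|$ and $n=4^i$. The first stage has at most $M\tau=kH(n)$ slots. Since $\sum_m\tau/(\alpha_m+n)=k$ and each floor loses less than one, it leaves $r\le\min(k,M-1)$ actions.

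Suppose $r>0$, so that $M\ge2$. The second stage deals $rq\le\max(r,M/2)\le M-1$ runs to $\lfloor M/2\rfloor$ agents, hence at most two to each. These agents satisfy $\alpha_m+1\le2B/M$, because the $\alpha_m$ are sorted. Also $q\ge M/(4r)\ge M/(4k)$. So each run lasts at most $\alpha_m+\lceil n/q\rceil\le(2B+4kn)/M$ rounds. Altogether $MT^{(i)}\le kH(n)+4B+8kn$, and $n\le H(n)$. \done

\subsection{Proof of Lemma~\ref{lem:survival}}
By (\ref{eq:alpha}), the probability that some agent $m$ suffers $\alpha_m+1$ consecutive erasures is at most $MT\cdot T^{-4}\le1/(MT)$. Fix any other erasure pattern. Given the past and the schedule, each estimate $\hat\mu_b^{(j)}$ of a completed batch is then an average of $4^j$ independent rewards of $b$. There are at most $KT$ estimates, so all satisfy $|\hat\mu_b^{(j)}-\mu_b|\le2u_j$ except with probability $2KTe^{-4L}\le1/(MT)$.

When they all do, $a^\star$ is never eliminated, and each $a\in\A_i$ with $i\ge2$ has $\Delta_a\le8u_{i-1}$, that is, $4^i\Delta_a^2\le128L$. For $i=1$ this inequality is trivial. So for every $a$ and $i$, either $4^i\Delta_a^2\le128L$ or $\Prob[a\in\A_i]\le2/(MT)$. In the second case (\ref{eq:batches}) gives $4^i\Delta_a^2\,\Prob[a\in\A_i]\le8$. \done

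\subsection{Proof of Theorem~\ref{thm:main} for $M\le T$}
\label{app:main}
Let $C_i$ be the sum of the gaps of all requests in the schedule of batch $i$, including any beyond round $T$. Set $C_i=0$ if the batch does not start. If it starts, the Observation and Lemma~\ref{lem:length} give
\begin{equation}\label{eq:batch}
\E[C_i\mid\A_i]=\frac{MT^{(i)}}{|\A_i|}\sum_{a\in\A_i}\Delta_a\le4B+9\sum_{a\in\A_i}\Delta_aH(4^i).
\end{equation}
Let $\Delta_a>0$ and $p=\Prob[a\in\A_i]$. By Lemma~\ref{lem:survival}, $p\Delta_a(\alpha_m+4^i)\le128(\alpha_m+L/\Delta_a)$ for every $m$. Taking harmonic means over $m$,
\begin{equation}\label{eq:harmonic}
p\,\Delta_aH(4^i)\le128\,H(L/\Delta_a).
\end{equation}
Lemma~\ref{lem:requests} and (\ref{eq:alpha}), followed by (\ref{eq:batch}) and (\ref{eq:harmonic}), now yield
\[
R_T\le B+\sum_{i=1}^I\E[C_i]\le B+I\Big(4B+1152\sum_{a:\Delta_a>0}H(L/\Delta_a)\Big).
\]
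Since $1\le I\le3\log(MT)$, this is the theorem. \done

\subsection{Proof of Theorem~\ref{thm:free}}
\label{app:free}
The equation for $\Delta_\star$ has a unique solution, since its left side increases from $0$ to $\infty$ and its right side decreases from $\infty$. In Lemma~\ref{lem:requests}, requests with gap at most $\Delta_\star$ contribute at most $MT\Delta_\star$. Repeat the proof of Theorem~\ref{thm:main}, counting only the other requests in $C_i$. The sums over actions are then restricted to $\Delta_a>\Delta_\star$, where $H(L/\Delta_a)\le H(L/\Delta_\star)$. Hence
\[
R_T\le MT\Delta_\star+c\log(MT)\big(KH(L/\Delta_\star)+B\big)=(1+c)MT\Delta_\star+cB\log(MT).
\]
Multiplying the equation for $\Delta_\star$ by $MT\Delta_\star$ gives
\[
(MT\Delta_\star)^2=\frac{M^2KT\log(MT)}{\sum_m1/(\alpha_m\Delta_\star+L)},
\]
which is the square of the first term in the theorem. \done

\section{MORE AGENTS THAN ROUNDS}
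\label{app:large}

The assumption $M\le T$ was used only in Lemma~\ref{lem:survival}, to exclude all long bursts of erasures. With very many agents such bursts do occur, and we bound their effect instead.

Let $J$ be the least integer with $4^J\ge LT^3$. Since $T\ge2$,
\[
u_i\ge T^{-2}\quad(i<J),\qquad \frac{1}{2T^2}\le u_J\le\frac1{2T}.
\]
Consider a completed batch $i\le J$, and condition on its past and its schedule; these determine whether it is completed. Let $\nu_a$ be the mean of $\hat\mu_a^{(i)}$ given the erasures as well. It is an average of means of actions, so $\nu_a\le\mu_{a^\star}$. An effective slot holds the wrong action with probability at most $T^{-4}$, so $\E|\nu_a-\mu_a|\le T^{-4}$. Write $e_a=\hat\mu_a^{(i)}-\mu_a$.

\textbf{Step A: a substitute for Lemma~\ref{lem:survival}.}
For $i<J$ we have
\[
\E[e_a^2]=\E[(\hat\mu_a^{(i)}-\nu_a)^2]+\E[(\nu_a-\mu_a)^2]\le4^{-i-1}+T^{-4}\le(2u_i)^2 .
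\]
If $a,a^\star\in\A_{i+1}$, then $\Delta_a\le4u_i+|e_a|+|e_{a^\star}|$. By the triangle inequality for the root mean square, the right side has second moment at most $(8u_i)^2=128L/4^{i+1}$. Removing the conditioning and shifting the index, we obtain
\begin{equation}\label{eq:substitute}
4^i\Delta_a^2\,\Prob[a,a^\star\in\A_i]\le128L\qquad(i\le J),
\end{equation}
the case $i=1$ being trivial.

\textbf{Step B: $a^\star$ survives the first $J$ batches.}
If batch $i\le J$ eliminates $a^\star$, then either $|\hat\mu_b^{(i)}-\nu_b|>\frac32u_i$ for some $b\in\A_i$, or $\mu_{a^\star}-\nu_{a^\star}>u_i$. By Hoeffding's inequality given the erasures, and by Markov's inequality, this has probability at most $2Ke^{-2L}+T^{-4}/u_i\le3T^{-2}$. There are at most $T$ batches, so the total probability is at most $3/T$.

\textbf{Step C: only small gaps survive batch $J$.}
For $i=J$, the sum $4^J\hat\mu_a^{(J)}$ consists of independent contributions from the $M$ agents. That of agent $m$ lies in $[0,b_m]$, where $b_m\le T$ counts its effective slots for $a$. Hence $\sum_mb_m^2\le4^JT$. As $|\E e_a|\le T^{-4}\le1/T$, Hoeffding's inequality gives
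\[
\Prob[|e_a|>2/T]\le2\exp(-2\cdot4^J/T^3)\le2e^{-2L}.
\]
So, except with probability $2Ke^{-2L}\le1/T$, all errors in batch $J$ are at most $2/T$. If also $a^\star\in\A_J$, every surviving action has gap at most $4u_J+4/T\le6/T$.

\textbf{Proof of Theorem~\ref{thm:main} for every $M$.}
Consider first the requests sent up to round $T$ in batches with $i>J$ or $a^\star\notin\A_i$. By Steps B and C, they all have gap at most $6/T$, except with probability $4/T$. They therefore contribute at most $MT\cdot10/T\le10B$ to the sum in Lemma~\ref{lem:requests}. For the other batches, take the expectation of (\ref{eq:batch}) on the event $a^\star\in\A_i$. By (\ref{eq:substitute}), inequality (\ref{eq:harmonic}) holds with $p=\Prob[a,a^\star\in\A_i]$. The final bound of Appendix~\ref{app:main} follows with $10B$ added. \done

\end{document}
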